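\documentclass[aps,prl,onecolumn,amssymb,amsmath,nobibnotes]{revtex4}
\usepackage{bm,times}
\newcommand{\avg}[1]{\left\langle #1\right\rangle_{\!s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fin}{\hfill$\square$\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Odd linear statistics of even one-cut matrix models are asymptotically\\
independent of the singular values for $\beta=1,2$, but not for $\beta=4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a regular one-cut random-matrix model with an even potential, even and odd linear statistics decorrelate as $N\to\infty$, for every Dyson index $\beta$. We ask whether smooth odd statistics become independent of the \emph{entire} list of singular values, and we settle the question in the three classical symmetry classes. For $\beta=1$ and $\beta=2$ they do: given all $N$ singular values, they obey the same central limit theorem as without conditioning. For $\beta=4$ they do not: asymptotically, the singular values explain at least a fraction $\sqrt2-1$ of the variance of the squared trace. As an application, the conductance of a large, symmetric, ideal chaotic cavity with $\beta=2$ is asymptotically independent of the shot noises of all its eigenchannels taken together.
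\end{abstract}

\maketitle

\textit{Introduction - } The conductance and the shot noise of a chaotic cavity are functions of the same strongly correlated transmission eigenvalues \cite{review}. Yet for two equal leads with many channels their fluctuations are uncorrelated. Cunden and Vivo \cite{CV} traced this \emph{decorrelation} to their universal covariance formula. For any even one-cut potential, the formula gives zero covariance between the linear statistic of an even function and that of an odd function. They pointed out that joint Gaussian behavior would then give \emph{independence} (see also \cite{CFV}). For finitely many smooth statistics this follows from the central limit theorem \cite{Joh,BLS}, and the Dyson index plays no role beyond a prefactor $1/\beta$.

How far does this independence go? The even statistics, taken all together, determine the absolute values $|\lambda_1|,\dots,|\lambda_N|$ of the eigenvalues, that is, the singular values of the matrix. Once these are known, only $N$ signs remain random. Can an observer who knows every singular value exactly learn anything about an odd statistic, for example the size of the trace?

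Covariances do not answer this question. By symmetry, an odd statistic is uncorrelated with every function of the singular values. On the other hand, the singular values reveal the odd counting statistic $\#\{\lambda_j>x\}-\#\{\lambda_j<-x\}$ modulo $2$, for every $x>0$. The issue is whether this microscopic information survives on the macroscopic scale. Related questions have been studied for the planar Gaussian free field observed modulo a constant \cite{GS} and for measured Luttinger liquids \cite{GWA}. For random matrices, the law of the singular values themselves has remarkable exact descriptions when $\beta=1,2$ \cite{Rains,For,EL,BL,BF}. We know of no earlier limit theorem for the odd statistics conditioned on them.

In this Letter we show that the answer depends on the symmetry class. The singular values carry asymptotically no information on smooth odd statistics in the orthogonal and unitary classes, and a definite amount in the symplectic class.

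\medskip
\textit{Setting and results - } Let $\lambda_1,\dots,\lambda_N$ have joint density proportional to
\begin{equation}
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_j\ee^{-\beta NV(\lambda_j)}
\label{jpd}
\end{equation}
on $\Lambda^N$, where $V$ is even and $\Lambda$ is an interval symmetric about $0$. Write $\lambda_j=\sigma_js_j$, with $0<s_1<\dots<s_N$ and $\sigma_j=\pm1$. We denote the full expectation by $\E$, and the conditional expectation given $s=(s_1,\dots,s_N)$ by $\avg{\cdot}$. The conditional law of the signs does not involve $V$:
\begin{equation}
\mathbb{P}(\sigma\,|\,s)\propto\prod_{i<j}|\sigma_is_i-\sigma_js_j|^\beta .
\label{signs}
\end{equation}
For a real function $a$ put $A=\sum_ja(\lambda_j)$, and let $p_k=\sum_j\lambda_j^k$. We assume that for some $\lambda_+>0$:
\begin{itemize}
\item[(H1)] $\mathbb{P}(s_N>\lambda_++\varepsilon)\to0$ for every $\varepsilon>0$;
\item[(H2)] for every odd $a\in C_c^\infty(\R)$, $A$ converges in law to a centered Gaussian of variance
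\begin{equation}
\mathcal{C}(a)=\frac1{2\beta}\sum_{n\ge1}n\,a_n^2,\qquad\text{where}\quad a(\lambda_+\cos\vartheta)=\sum_na_n\cos n\vartheta .
\label{cov}
\end{equation}
\end{itemize}
Equation \eqref{cov} is the universal formula of \cite{CV} in Chebyshev form. By (H1), the convergence in (H2) extends to all smooth odd $a$.

Both hypotheses hold for every even \emph{regular one-cut} potential, and the convergence in (H2) then holds with all moments; see \cite{Joh} and \cite[Theorems 1, 2 and Lemma 2.6]{BLS}. Regular one-cut means the following: $V\in C^6(\R)$ and $\liminf_{|x|\to\infty}V(x)/\ln|x|>1$; the equilibrium density is $\sqrt{\lambda_+^2-x^2}$ times a positive function on $[-\lambda_+,\lambda_+]$; and the Euler--Lagrange inequality is strict outside this interval. The Gaussian ensembles are the basic example.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let $\beta=1$ or $\beta=2$, and assume (H1) and (H2). For every smooth odd $a$,}
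\begin{equation}
\avg{\ee^{\ii A}}\longrightarrow\ee^{-\mathcal{C}(a)/2}\qquad\text{\emph{in probability.}}
\label{quenched}
\end{equation}
\emph{Consequently, for smooth odd $a_1,\dots,a_k$ and every bounded continuous $\Phi$ on $\R^k$,}
\begin{equation}
\sup_{|f|\le1}\big|\Cov\big(f(s_1,\dots,s_N),\,\Phi(A_1,\dots,A_k)\big)\big|\longrightarrow0,
\label{indep}
\end{equation}
\emph{where the supremum runs over all measurable functions of the singular values bounded by $1$.}

\medskip
\noindent\textbf{Theorem 2.} \emph{Let $\beta=4$. For every $N$ and every $s$,}
\begin{equation}
3\avg{p_1^2}^2\ \ge\ (1+\sqrt2)\avg{p_1^4}-\Big(1-\frac1{\sqrt2}\Big)\avg{p_1p_3}.
\label{ineq}
\end{equation}
\emph{Assume (H1), and (H2) with convergence of all moments. Let $v=\lambda_+^2/8$ be the variance of the Gaussian limit of $p_1$. Then}
\begin{equation}
\liminf_{N\to\infty}\ \Var\avg{p_1^2}\ \ge\ (\sqrt2-1)\cdot2v^2 ,
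\label{fraction}
\end{equation}
\emph{and \eqref{indep} fails for $A_1=p_1$ and some bounded continuous $\Phi$.}

\medskip
Three remarks are in order. First, $f$ in \eqref{indep} may depend on $N$ and may resolve individual spacings, so Theorem 1 is not a consequence of a central limit theorem for finitely many statistics. Second, $2v^2$ is the variance of the limit law of $p_1^2$. Thus \eqref{fraction} says that at least $41\%$ of this variance is explained by the singular values, whatever the potential. Third, the proofs use only \eqref{signs} and the stated hypotheses. They apply to any law of $s$ for which these hold.

\medskip
\textit{Examples - } Consider an ideal chaotic cavity with broken time-reversal symmetry and $N$ channels in each lead. Its transmission eigenvalues have density proportional to $\prod_{i<j}(T_i-T_j)^2$ on $[0,1]^N$ \cite{review}. The variables $\lambda_j=2T_j-1$ follow \eqref{jpd} with $\beta=2$, $V=0$ and $\Lambda=[-1,1]$. Here (H1) is trivial, and (H2) holds with $\lambda_+=1$ by \cite{BD}. Knowing $s$ amounts to knowing the unordered list of the shot noises $T_j(1-T_j)$ of the eigenchannels. Theorem 1 shows that, given this whole list, the centered conductance $\sum_jT_j-N/2=p_1/2$ is still asymptotically Gaussian with the universal variance $1/16$.

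As a second example, let $\mathcal{H}$ be a Gaussian matrix with limiting spectrum $[-2,2]$, and suppose that only the spectrum of $\mathcal{H}^2$ is observed. For the GOE and the GUE, the conditional law of $(p_1,p_3,\dots,p_{2k-1})$ has the same limit as the unconditional one, for each fixed $k$. For the GSE, with each Kramers pair counted once, the best prediction of $p_1^2$ has mean $1/2$ and a standard deviation that is asymptotically larger than $0.45$.

\medskip
\textit{Derivation: preliminaries - } Rescale so that $\lambda_+=1$. Put $y_j=s_j^2$ and $Y=\mathrm{diag}(y_j)$, and let $\one$ be the vector of ones. Whenever $\zeta,\omega$ appear, we write $z=\zeta^2$ and $w=\omega^2$. Statement \eqref{indep} follows from \eqref{quenched} by tightness and approximation of $\Phi$ by trigonometric polynomials.

In proving \eqref{quenched} we may take $N$ even. Indeed, if $N$ is odd, append the singular value $s_0=\min(s_1,1)/N^3$ and draw $N+1$ signs from \eqref{signs}. The conditional probabilities of the original signs change by factors $1+O(N^{-2})$, and $A$ changes by $O(N^{-3})$. So neither the hypotheses nor the conclusion are affected.

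Our basic observable is
\begin{equation}
\Theta_\zeta=\prod_j\Big(\frac{\zeta-\lambda_j}{\zeta+\lambda_j}\Big)^{\beta/2},\qquad
\Theta_{\ii/t}=\exp\Big(\ii\beta\sum_j\arctan t\lambda_j\Big)\quad(t\in\R).
\end{equation}
Write $\zeta=(q+1/q)/2$ and $\omega=(r+1/r)/2$ with $|q|,|r|<1$. Then
\[
\ln\frac{\zeta-\cos\vartheta}{\zeta+\cos\vartheta}=-4\sum_{n\ \mathrm{odd}}\frac{q^n}{n}\cos n\vartheta ,
\]
and the bilinear form associated with \eqref{cov} pairs two such functions to $\frac4\beta\ln\frac{1+qr}{1-qr}$. Let $m_0(z)=\frac{1+q^2}{1-q^2}=(1-1/z)^{-1/2}$. For imaginary $\zeta,\omega$ with $z\ne w$, (H2) gives
\begin{equation}
\E\,\Theta_\zeta\Theta_\omega\longrightarrow\big[m_0(z)m_0(w)\big]^{\beta/2}\left[\frac{\zeta/m_0(z)-\omega/m_0(w)}{\zeta-\omega}\right]^{\beta},
\label{annealed}
\end{equation}
because the last bracket equals $(1+qr)/(1-qr)$.

\medskip
\noindent\textbf{Lemma 1.} \emph{Suppose that $\avg{\Theta_{\zeta_1}\cdots\Theta_{\zeta_{2k}}}$ converges in probability to a constant, for all $k$ and all imaginary $\zeta_l$ with distinct nonzero squares. Then \eqref{quenched} holds.}

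\emph{Proof.} Let $\mathcal{A}$ be the set of smooth odd $a$ satisfying \eqref{quenched}. By (H2), $\limsup\E|\ee^{\ii A}-\ee^{\ii A'}|\le\mathcal{C}(a-a')^{1/2}$, so $\mathcal{A}$ is closed for the norm of $C^1[-1,1]$. The constants in the assumption are identified by taking expectations. Hence $\mathcal{A}$ contains all sums $\beta\sum_{l\le2k}\arctan(t_l\lambda)$ with $t_l\in\R$, and these form an additive group. Since $n[\arctan((t+c/n)\lambda)-\arctan(t\lambda)]\to c\lambda/(1+t^2\lambda^2)$, the closure of this group contains the linear span of the functions $\lambda/(1+t^2\lambda^2)$. Differentiating in $t^2$ at $0$ gives all odd polynomials, which are dense. \fin

\textit{Derivation: the orthogonal class - } Let $\beta=1$. The sign of $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$ is $\prod_j\sigma_j^{j-1}$, so the sum over signs can be done row by row in a determinant. This device was used in \cite{BL} to find the density of $s$, and the determinant below is of the type studied in \cite{BOS}.

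Let $\chi(\zeta)=\prod_j(\zeta-\lambda_j)$. Evaluate the functions $1,\lambda,\dots,\lambda^{N-1}$ and $(\omega_n-\lambda)^{-1}$, $n\le k$, at the points $\lambda_1,\dots,\lambda_N,\zeta_1,\dots,\zeta_k$. The resulting Cauchy--Vandermonde determinant is
\[
\Delta(\lambda)\,\det\Big[\frac1{\omega_n-\zeta_l}\Big]\prod_{l\le k}\frac{\chi(\zeta_l)}{\chi(\omega_l)} .
\]
Multiply by $\prod_j\sigma_j^{j-1}$ and sum over $\sigma$. Evaluation at $\lambda_j$ becomes the functional $f\mapsto f(s_j)+(-1)^{j-1}f(-s_j)$. Taking a Schur complement,
\begin{equation}
\det\Big[\frac1{\omega_n-\zeta_l}\Big]\avg{\prod_{l\le k}\frac{\chi(\zeta_l)}{\chi(\omega_l)}}=\det\big[r_{\omega_n}(\zeta_l)\big].
\label{giambelli}
\end{equation}
Here $r_\omega(\zeta)$ is the unique function of the form $(\omega-\zeta)^{-1}+(\text{polynomial of degree}<N)$ annihilated by all $N$ functionals. Let $P_{\rm o}(z)$ and $P_{\rm e}(z)$ be the products of $z-y_j$ over odd and over even $j$. By inspection,
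\[
r_\omega(\zeta)=\frac1{w-z}\Big[\omega\frac{P_{\rm o}(z)}{P_{\rm o}(w)}+\zeta\frac{P_{\rm e}(z)}{P_{\rm e}(w)}\Big].
\]
For $z<0$ we have $\chi(\zeta)=\zeta^N\Theta_\zeta\prod_j(1-y_j/z)^{1/2}$. With $R=(P_{\rm o}/P_{\rm e})^{1/2}>0$, the case $k=1$ of \eqref{giambelli} therefore reads
\begin{equation}
\avg{\Theta_\zeta\Theta_{-\omega}}=\frac1{\omega+\zeta}\Big[\omega\frac{R(z)}{R(w)}+\zeta\frac{R(w)}{R(z)}\Big].
\label{goe}
\end{equation}
By \eqref{annealed}, the expectation of \eqref{goe} tends to the same expression with $R$ replaced by $R_0=\sqrt{m_0}$. Use this for both $\zeta$ and $-\zeta$. It follows that the positive variable $\varrho=R(z)R_0(w)/(R(w)R_0(z))$ satisfies $\E\varrho\to1$ and $\E\varrho^{-1}\to1$. Thus $\E[(\varrho-1)^2/\varrho]\to0$, and $\varrho\to1$ in probability. So \eqref{goe} has a deterministic limit. By \eqref{giambelli}, each $\avg{\prod_l\Theta_{\zeta_l}\Theta_{-\omega_l}}$ is a fixed polynomial in the quantities \eqref{goe}. Lemma 1 now gives Theorem 1 for $\beta=1$.

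\medskip
\textit{Derivation: the unitary class - } Let $\beta=2$. We first reduce the problem to one random kernel $G$. We then show that the variance of $G$ is minus the Laplacian of a function whose boundary behavior forces it to vanish.

Schur's identity states that
\[
\Pf\Big[\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\Big]=\prod_{i<j}\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}=\frac{\Delta(\lambda)^2}{\prod_{i<j}(y_i-y_j)} .
\]
Each term of a Pfaffian is a product over disjoint pairs, so the uniform average over signs can be taken entry by entry. The result is $\Pf K$, where
\[
K_{ij}=\kappa(y_i,y_j)\quad(i\ne j),\qquad K_{ii}=0,\qquad\kappa(z,w)=\frac{z+w}{z-w}.
\]
In particular $K$ is invertible. Put $\Gamma=K^{-1}$, a real antisymmetric matrix, and
\[
G(z,w)=\kappa(z,w)-\sum_{i,j}\kappa(z,y_i)\Gamma_{ij}\kappa(y_j,w),\qquad m(z)=G(z,0).
\]
Apply the same averaging to Schur's identity for $\lambda_1,\dots,\lambda_N,\zeta_1,\dots,\zeta_{2k}$, and take a Schur complement:
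\begin{equation}
\avg{\Theta_{\zeta_1}\cdots\Theta_{\zeta_{2k}}}\prod_{l<n}\frac{\zeta_l-\zeta_n}{\zeta_l+\zeta_n}
=\Pf\Big[G(z_l,z_n)-\frac{2\zeta_l\zeta_n}{z_l-z_n}\Big]_{l\ne n}.
\label{pf}
\end{equation}
For distinct $z,w<0$, the case $k=1$ shows that $G(z,w)$ is bounded uniformly in $N$ and $s$. Together with \eqref{annealed}, it gives
\begin{equation}
\E\,G(z,w)\longrightarrow G_0(z,w):=m_0(z)m_0(w)\,\frac{z+w-2}{z-w}.
\label{mean}
\end{equation}
By \eqref{pf} and Lemma 1, it suffices to prove that $G(z,w)\to G_0(z,w)$ in probability.

We need three deterministic lemmas. The first expresses the \emph{square} of $G$ through positive measures. The idea of squaring a fermionic observable comes from Smirnov's work on the Ising model \cite{Smi}. Define
\[
u=\Gamma\one,\qquad\mu=\sum_iu_i^2\,y_i\,\delta_{y_i},\qquad\nu=\sum_{i,j}\Gamma_{ij}^2\,y_iy_j\,\delta_{(y_i,y_j)} .
\]

\noindent\textbf{Lemma 2.} \emph{We have}
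\begin{align}
m(z)^2&=1+4z\int\frac{\mu(\de x)}{(z-x)^2},\label{m2}\\
G(z,w)^2&=\kappa(z,w)^2+m(z)^2+m(w)^2-2+16zw\iint\frac{\nu(\de x,\de x')}{(z-x)^2(w-x')^2}.\label{G2}
\end{align}
\emph{The same identities hold for $m_0$ and $G_0$, with $\mu_0=\de x/4$ on $[0,1]$ and $\nu_0=\mu_0\otimes\mu_0$.}

\emph{Proof.} Let $h_x(z)=\kappa(z,x)^2-1=4zx/(z-x)^2$. Suppose that $f(z)=c+\sum_lc_l\kappa(z,x_l)$, with distinct nonzero $x_l$, and that $f(z)-c_l\kappa(z,x_l)$ vanishes at $z=x_l$ whenever $c_l\ne0$. Then $f^2-\sum_lc_l^2h_{x_l}$ is a bounded rational function, so
\[
f(z)^2=f(0)^2+\sum_lc_l^2h_{x_l}(z).
\]
Since $K\Gamma=\Gamma K=I$ and $\Gamma$ is antisymmetric, this applies to $m$, to $g_i(w)=\sum_j\Gamma_{ij}\kappa(y_j,w)$, and to $G(\cdot,w)$. Their values at $0$ are $1$, $u_i$ and $-m(w)$. Hence
\[
m^2=1+\sum_iu_i^2h_{y_i},\qquad g_i^2=u_i^2+\sum_j\Gamma_{ij}^2h_{y_j},\qquad
G(z,w)^2=m(w)^2+h_w(z)+\sum_ig_i(w)^2h_{y_i}(z).
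\]
These give \eqref{m2} and \eqref{G2}. The last statement follows from $m_0^2-1=z\int_0^1(z-x)^{-2}\de x$ and $G_0^2=\kappa^2-1+m_0(z)^2m_0(w)^2$. \fin

Let $\mathcal{T}$ be the set of functions
\[
\tau(\xi)=\prod_{n\ge1}\Big(1-\frac{\xi^2}{q_n^2}\Big),\qquad q_1\ge\tfrac12,\quad q_{n+1}\ge q_n+1,
\]
where $q_n=\infty$ is allowed, and put $\Sigma(\tau)=\sum_nq_n^{-2}\le\pi^2/2$. Under termwise convergence of $(q_n)$ the set $\mathcal{T}$ is compact, and $\Sigma(\tau)$ and each $\tau(\xi)$ are continuous.

\medskip
\noindent\textbf{Lemma 3.} \emph{If $\tau_j\in\mathcal{T}$ and $\tau_j(k)\to(-1)^k$ for every integer $k\ge1$, then $\Sigma(\tau_j)\to\pi^2/2$.}

\emph{Proof.} Let $\tau$ be a limit point. It changes sign on each interval $(k-1,k)$, and by the spacing condition it has exactly one zero there. Its zeros thus interlace with the integers, so $\tau(\xi)/\sin\pi\xi$ maps the upper half-plane to the lower one. This function is odd and all its residues equal $1/\pi$. By the Herglotz representation it equals $\cot\pi\xi-c\xi$ with $c\ge0$. Hence $\tau(\ii)=\cosh\pi+c\sinh\pi$. But $q_n\ge n-\frac12$ gives $\tau(\ii)\le\cosh\pi$. So $c=0$ and $\tau(\xi)=\cos\pi\xi$. \fin

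For $w$ in the upper half-plane $\C_+$, let $P_w(x)=\im\frac1{x-w}$. Define $F$ and the coefficients $F_{ln}(w)$ by
\begin{equation}
F(z,z')=\frac{z-z'}{2z}\big[G(z,z')+m(z)m(z')\big],\qquad
\sum_{l,n\ge0}F_{ln}(w)\,t^lt'^n=\frac1{1-tt'}\,F\Big(\frac{w-t\bar w}{1-t},\frac{\bar w-t'w}{1-t'}\Big).
\label{F}
\end{equation}
The matrix $K$ is a Calogero--Moser--Sutherland Lax matrix with zero momenta. The next lemma rests on the low-rank commutation relations, and the resulting spacing of eigenvalues, familiar from that theory \cite{KKS,Rui}.

\medskip
\noindent\textbf{Lemma 4.} \emph{For each $w\in\C_+$ there is $\tau_w\in\mathcal{T}$ such that}
\begin{equation}
\Sigma(\tau_w)=8\iint P_w(x)P_w(x')\,\nu(\de x,\de x'),\qquad
\tau_w(k)=\re\det\big[F_{ln}(w)\big]_{0\le l,n<k}\quad(k\ge1).
\label{tau}
\end{equation}

\emph{Proof.} Let $D=\mathrm{diag}(4y_jP_w(y_j))$ and $L=-\ii D^{-1/2}KD^{-1/2}$. The matrix $L$ is Hermitian and antisymmetric, so its eigenvalues come in pairs $\pm q_n$. Put
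\[
\tau_w(\xi)=\frac{\det(K+\ii\xi D)}{\det K}=\prod_n\Big(1-\frac{\xi^2}{q_n^2}\Big).
\]
Then $\sum_nq_n^{-2}=\frac12\Tr L^{-2}=\frac12\sum_{i,j}\Gamma_{ij}^2D_{ii}D_{jj}$, which is the first formula.

Let $b$ be the diagonal unitary matrix with entries $b_j=(y_j-w)/(y_j-\bar w)$. We have
\begin{equation}
\frac{b_i/b_j-1}{y_i-y_j}=\frac{w-\bar w}{(y_i-\bar w)(y_j-w)}.
\label{b}
\end{equation}
Hence $bKb^{-1}+\ii D=K+\ii W$, where $W_{ij}=2\im w\,(y_i+y_j)/((y_i-\bar w)(y_j-w))$ for all $i,j$. The matrix $W$ is Hermitian with at most one positive eigenvalue. So $L+1$ is unitarily equivalent to $L$ plus a matrix with at most one positive eigenvalue. By interlacing, consecutive eigenvalues of $L$ differ by at least $1$. Thus $\tau_w\in\mathcal{T}$.

For the second formula let $K_+=K+\one\one^T$, whose off-diagonal entries are $2y_i/(y_i-y_j)$. Since $\one^T\Gamma\one=0$, we have $\det K_+=\det K$ and $K_+^{-1}=\Gamma-\Gamma\one\one^T\Gamma$. Expanding,
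\begin{equation}
\frac{2z}{z-z'}-\sum_{i,j}\frac{2z}{z-y_j}\,(K_+^{-1})_{ji}\,\frac{2y_i}{y_i-z'}=G(z,z')+m(z)m(z').
\label{Gplus}
\end{equation}
By \eqref{b} and a geometric sum,
\[
\big(b^kK_+b^{-k}+\ii kD\big)_{ij}=(K_+)_{ij}+(w-\bar w)\sum_{l=0}^{k-1}\frac{2y_ib_i^{\,l}}{y_i-\bar w}\cdot\frac{b_j^{-l}}{y_j-w}.
\]
Therefore $\det(K_++\ii kD)/\det K=\det[\delta_{ln}+M_{ln}]_{0\le l,n<k}$, where
\[
M_{ln}=(w-\bar w)\sum_{i,j}\frac{b_j^{-l}}{y_j-w}\,(K_+^{-1})_{ji}\,\frac{2y_ib_i^{\,n}}{y_i-\bar w}.
\]
Let $z,z'$ be the two arguments of $F$ on the right of \eqref{F}. Then
\[
\sum_l\frac{t^lb_j^{-l}}{y_j-w}=\frac1{(1-t)(y_j-z)},\qquad
\sum_n\frac{t'^nb_i^{\,n}}{y_i-\bar w}=\frac1{(1-t')(y_i-z')},\qquad
z-z'=\frac{(w-\bar w)(1-tt')}{(1-t)(1-t')}.
\]
With \eqref{Gplus}, these show that $\delta_{ln}+M_{ln}=F_{ln}(w)$. Finally,
\[
\det(K_++\ii kD)=\det(K+\ii kD)+\one^T\mathrm{adj}(K+\ii kD)\one .
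\]
The matrix $K+\ii kD$ is skew-Hermitian of even size, so the first term is real and the second is imaginary. Taking real parts completes the proof. \fin

We now prove that $G\to G_0$, in four steps.

\emph{Step 1: passing to a limit.} By (H1) we may condition on $y_N\le2$. Then $m(-2)^2\ge0$ and \eqref{m2} bound the mass of $\mu$ by $2$. The inequality $\Sigma(\tau_{\ii})\le\pi^2/2$ bounds the mass of $\nu$ by an absolute constant. By Lemma 2, $m$ is locally bounded on $\C\setminus[0,2]$, and $G$ is locally bounded on the connected set of pairs of distinct points of $\C\setminus[0,2]$. These bounds are uniform in $N$ and $s$.

Thus $(\mu,\nu,m,G)$ lies in a fixed compact set, for weak convergence of measures and locally uniform convergence of functions. Take any subsequential limit in law, and denote it from now on by the same letters. It satisfies \eqref{m2} and \eqref{G2}. It also satisfies the conclusion of Lemma 4, because $\mathcal{T}$ is compact. By (H1), $\mu$ and $\nu$ are supported in $[0,1]$ and $[0,1]^2$. By \eqref{mean} and analytic continuation, $\E G=G_0$. We must show that $\delta=G-G_0$ vanishes almost surely.

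\emph{Step 2: a superharmonic function.} For $z\in\C_+$ put
\[
S(z)=4\iint P_z(x)P_z(x')\,\nu(\de x,\de x')+2\arg z\int P_z(x)\,\mu(\de x)\ \ge0 .
\]
Define $S_0$ in the same way from $\mu_0$ and $\nu_0$, and let $U=\E S-S_0$. The functions $P_z(x)$ and $\arg z$ are harmonic in $z$, with $z$-derivatives $1/(2\ii(z-x)^2)$ and $1/(2\ii z)$. Lemma 2 therefore gives
\[
\partial_z\partial_{\bar z}S=\frac{G(z,\bar z)^2-\kappa(z,\bar z)^2}{8|z|^2},
\]
and likewise for $S_0$. By antisymmetry and reality, $G(z,\bar z)$ is purely imaginary. Since $\E G=G_0$, we obtain
\begin{equation}
\partial_z\partial_{\bar z}U=-\frac{\E|\delta(z,\bar z)|^2}{8|z|^2}.
\label{super}
\end{equation}
So $U$ is superharmonic. It is bounded below, because $S_0$ is bounded. By the Riesz decomposition theorem \cite{AG}, the Green potential of its Laplacian is finite. Hence
\begin{equation}
\int_0^1\de\eta\int_{-1}^2\de x\ \eta\ \E|\delta(x+\ii\eta,x-\ii\eta)|^2<\infty .
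\label{riesz}
\end{equation}

\emph{Step 3: boundary values on $(0,1)$.} For $x\in(0,1)$, $z\in\C_+$ and $z'\in\C_-$, let
\[
\delta_{x,\eta}(z,z')=\eta\,\delta(x+\eta z,x+\eta z').
\]
These holomorphic functions are locally bounded as $\eta\to0$. To see this, use \eqref{G2}. The double integral is $O(\eta^{-2})$ by \eqref{tau} and $\Sigma(\tau_{x+\ii\eta})\le\pi^2/2$, and the other terms are $O(\eta^{-2})$ by \eqref{m2}.

By \eqref{riesz}, the expected integral of $|\delta_{x,\eta}(z,\bar z)|^2$ over $x\in(0,1)$ and $z\in[0,1]+\ii[1,2]$ tends to $0$ with $\eta$. Choose $\eta_j\to0$ along which it is summable. Then for almost every $x$, almost surely, each limit point of $\delta_{x,\eta_j}$ vanishes at $(z,\bar z)$ for $z$ in an open set, and so vanishes identically. Thus $\delta_{x,\eta_j}\to0$ locally uniformly.

The Cauchy transform of $\mu$ has a finite nontangential limit at almost every $x$. At such a point, Cauchy's estimate and \eqref{m2} give $\eta\,m(x+\eta z)^2\to0$ locally uniformly in $z\notin\R$. Inserting both facts in \eqref{F}, we find that, locally uniformly,
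\[
F(x+\eta_jz,x+\eta_jz')\longrightarrow m_0(x+\ii0)\,m_0(x-\ii0)\,\frac{2x-2}{2x}=-1 .
\]
Therefore $F_{ln}(x+\ii\eta_j)\to-\delta_{ln}$, and $\tau_{x+\ii\eta_j}(k)\to(-1)^k$ for every $k$. Lemma 3 and \eqref{tau} now give $\liminf_jS(x+\ii\eta_j)\ge\pi^2/4$. On the other hand, $S_0(x+\ii\eta)\to\pi^2/4$. By Fatou's lemma,
\begin{equation}
\liminf_jU(x+\ii\eta_j)\ge0
\label{bv}
\end{equation}
for almost every $x\in(0,1)$.

\emph{Step 4: the minimum principle.} For real $x\notin[0,1]$, \eqref{bv} holds trivially, since $S_0(x+\ii\eta)\to0$. On the half-plane $\im z>\eta_j$, the function $U$ is superharmonic and bounded below, so it dominates the Poisson integral of its boundary values. Letting $j\to\infty$ and using \eqref{bv} with Fatou's lemma, we get $U\ge0$ on $\C_+$.

By Hopf's lemma, either $U\equiv0$, or $U(2+\ii\eta)\ge c\eta$ for some $c>0$ and all small $\eta$. But at $z=2+\ii\eta$, both $\arg z$ and $P_z(x)$, $x\in[0,1]$, are $O(\eta)$. So $U(2+\ii\eta)=O(\eta^2)$, and $U\equiv0$. By \eqref{super}, almost surely $\delta(z,\bar z)=0$ on $\C_+$. By analytic continuation $\delta\equiv0$. Every subsequential limit of $G$ is thus $G_0$, and Theorem 1 is proved.

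\medskip
\textit{Derivation: the symplectic class - } Let $\beta=4$. By Cauchy's determinant, the weight \eqref{signs} is proportional to
\[
\prod_{i<j}\Big(\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\Big)^2=\det\Big[\frac{2\lambda_i}{\lambda_i+\lambda_j}\Big].
\]
Expand the determinant in cycles and average uniformly over the signs. Use $(\lambda_i+\lambda_j)^{-1}=(\lambda_i-\lambda_j)/(y_i-y_j)$. Apart from its signature, a cycle $(i_1\cdots i_n)$ with $n\ge2$ contributes
\[
\big(1+(-1)^n\big)\prod_{l}\frac{2y_{i_l}}{y_{i_l}-y_{i_{l+1}}}.
\]
For $n\ge3$, the sum of $\prod_l(y_{i_l}-y_{i_{l+1}})^{-1}$ over all cyclic orders of a given set vanishes. This classical identity holds because inserting $x$ between consecutive points $y,y'$ multiplies the product by $(y-x)^{-1}-(y'-x)^{-1}$, which telescopes around the cycle. So only fixed points and transpositions survive, and the averaged weight is
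\begin{equation}
Z(y)=\sum_{\text{partial matchings}}\ \prod_{\text{pairs }\{i,j\}}\frac{8y_iy_j}{(y_i-y_j)^2}.
\label{dimer}
\end{equation}
Draw a partial matching with these weights. Let $\mathcal{M}$ be the set of unmatched indices, and write $\mathbf{E}$ for the corresponding expectation.

Add one more point $z=\zeta^2$. It is either unmatched, or matched with an index that would otherwise be unmatched. Therefore
\begin{equation}
\avg{\Theta_\zeta}=\frac{Z(y,z)}{Z(y)}=1+\mathbf{E}\sum_{j\in\mathcal{M}}\frac{8zy_j}{(z-y_j)^2}.
\end{equation}
Expanding $\Theta_\zeta=\exp(-4p_1/\zeta-4p_3/(3\zeta^3)-\cdots)$ at infinity gives
\begin{equation}
\mathbf{E}\sum_{j\in\mathcal{M}}y_j=\avg{p_1^2},\qquad
\mathbf{E}\sum_{j\in\mathcal{M}}y_j^2=\tfrac13\avg{2p_1^4+p_1p_3}.
\label{mom1}
\end{equation}
The first of these identities, applied to the enlarged configuration, reads
\[
\avg{(p_1+\zeta)^2\Theta_\zeta}=z+\mathbf{E}\sum_{j\in\mathcal{M}}y_j+\mathbf{E}\sum_{i\ne j\in\mathcal{M}}\frac{8zy_iy_j}{(z-y_j)^2}.
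\]
Comparing coefficients of $1/z$,
\begin{equation}
\mathbf{E}\sum_{i\ne j\in\mathcal{M}}y_iy_j=\tfrac13\avg{p_1p_3-p_1^4}.
\label{mom2}
\end{equation}

Next we find a positive combination of these three moments. Put $\theta=1/\sqrt8$, and let $Q$ be the matrix with $Q_{ij}=(y_i-y_j)^{-1}$ for $i\ne j$ and $Q_{ii}=\theta/y_i$. Its symmetric part is positive definite, so $B=Q^{-1}$ exists. The same cancellation of long cycles gives
\[
\frac{\det(Q+tY^k)}{\det Q}=\mathbf{E}\prod_{j\in\mathcal{M}}\Big(1+\frac{t\,y_j^{k+1}}{\theta}\Big).
\]
Hence
\begin{equation}
\mathbf{E}\sum_{j\in\mathcal{M}}y_j=\theta\Tr B,\qquad
\mathbf{E}\sum_{j\in\mathcal{M}}y_j^2=\theta\Tr YB,\qquad
\mathbf{E}\sum_{i\ne j\in\mathcal{M}}y_iy_j=\theta^2\big[(\Tr B)^2-\Tr B^2\big].
\label{mom3}
\end{equation}
Let $J=\one\one^T$. Then $[Y,Q]=J-I$ and $[Y^2,Q]=YJ+JY-2Y$. Multiplying by $B$ and taking traces,
\[
\one^TB\one=\Tr B,\qquad\one^T(BY+YB)\one=2\Tr YB .
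\]
Moreover $BY-YB=BJB-B^2$. The trace of this relation gives $\one^TB^2\one=\Tr B^2$, and therefore
\[
\one^T(BY-YB)\one=(\Tr B)^2-\Tr B^2 .
\]
Finally, evaluate the quadratic form of $YQ+Q^TY=J-(1-2\theta)I$ at the vector $B\one$. The left side gives $2\,\one^TYB\one$, which is determined by the last two displays. The outcome is
\begin{equation}
(\Tr B)^2+\big[(\Tr B)^2-\Tr B^2\big]-2\Tr YB=(1-2\theta)\,|B\one|^2\ \ge\ 0 .
\end{equation}
Multiply by $3\theta^2$ and use \eqref{mom1}--\eqref{mom3}. This is \eqref{ineq}.

To take the limit, let $\Omega=\{s_N\le2\}$, an event determined by $s$. On $\Omega$, the statistics $p_1$ and $p_3$ agree with statistics of compactly supported odd functions. Recall that $v=1/8$. By (H1), the convergence of moments, and \eqref{cov},
\[
\E[p_1^2;\Omega]\to v,\qquad\E[p_1^4;\Omega]\to3v^2,\qquad\E[p_1p_3;\Omega]\to\tfrac34v=6v^2 .
\]
So \eqref{ineq} gives $\liminf\E[\avg{p_1^2}^2;\Omega]\ge(2\sqrt2-1)v^2$. Since $\Var X\ge\E[X^2;\Omega]-\E[X;\Omega]^2/\mathbb{P}(\Omega)$ for any $X$, this proves \eqref{fraction}.

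Suppose that \eqref{indep} held for $A_1=p_1$ and all the functions $\Phi(x)=\min(x^2,n)$. The moments $\E[p_1^8;\Omega]$ are bounded, so $\avg{p_1^2}$ restricted to $\Omega$ would tend to $v$ in $L^2$. This contradicts the lower bound just obtained, and Theorem 2 is proved.

\medskip
\textit{Conclusions - } For even regular one-cut models, the decorrelation found in \cite{CV} extends, when $\beta=1,2$, to asymptotic independence between smooth odd statistics and all the singular values. When $\beta=4$ it does not. The covariance formula treats the three classes alike, so it cannot detect this difference.

We have proved nothing for other values of $\beta$, and our proof for $\beta=2$ gives no rate. The following picture is heuristic. The covariance formula suggests that the parity of $\#\{j:s_j>x\}$ has correlations decaying like $(N|x-x'|)^{-2/\beta}$, which are integrable on the microscopic scale exactly when $\beta<2$. We therefore conjecture that \eqref{indep} holds if and only if $\beta\le2$. The unitary class would then be the borderline case, with logarithmically slow convergence, much like the marginally irrelevant random boundary field of the critical Ising model \cite{Cardy}. It would also be interesting to determine the limiting law of $\avg{p_1^2}$ for $\beta=4$.

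\begin{thebibliography}{99}
\bibitem{review} C. W. J. Beenakker, Rev. Mod. Phys. \textbf{69}, 731 (1997).
\bibitem{CV} F. D. Cunden and P. Vivo, \emph{Universal covariance formula for linear statistics on random matrices}, Phys. Rev. Lett. \textbf{113}, 070202 (2014); arXiv:1405.4763.
\bibitem{CFV} F. D. Cunden, P. Facchi, and P. Vivo, \emph{Joint statistics of quantum transport in chaotic cavities}, EPL \textbf{110}, 50002 (2015).
\bibitem{Joh} K. Johansson, Duke Math. J. \textbf{91}, 151 (1998).
\bibitem{BLS} F. Bekerman, T. Lebl\'e, and S. Serfaty, \emph{CLT for fluctuations of $\beta$-ensembles with general potential}, Electron. J. Probab. \textbf{23}, no. 115 (2018); arXiv:1706.09663, whose numbering we follow.
\bibitem{GS} C. Garban and A. Sep\'ulveda, \emph{Statistical reconstruction of the GFF and KT transition}, J. Eur. Math. Soc. \textbf{26}, 639 (2024).
\bibitem{GWA} S. J. Garratt, Z. Weinstein, and E. Altman, Phys. Rev. X \textbf{13}, 021026 (2023).
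\bibitem{Rains} E. M. Rains, Probab. Theory Relat. Fields \textbf{125}, 522 (2003).
\bibitem{For} P. J. Forrester, Forum Math. \textbf{18}, 711 (2006).
\bibitem{EL} A. Edelman and M. La Croix, \emph{The singular values of the GUE (less is more)}, Random Matrices Theory Appl. \textbf{4}, 1550021 (2015).
\bibitem{BL} F. Bornemann and M. La Croix, \emph{The singular values of the GOE}, Random Matrices Theory Appl. \textbf{4}, 1550009 (2015).
\bibitem{BF} F. Bornemann and P. J. Forrester, \emph{Singular values and evenness symmetry in random matrix theory}, Forum Math. \textbf{28}, 873 (2016).
\bibitem{BD} J. Breuer and M. Duits, J. Amer. Math. Soc. \textbf{30}, 27 (2017).
\bibitem{BOS} A. Borodin, G. Olshanski, and E. Strahov, \emph{Giambelli compatible point processes}, Adv. Appl. Math. \textbf{37}, 209 (2006).
\bibitem{Smi} S. Smirnov, Ann. of Math. \textbf{172}, 1435 (2010).
\bibitem{KKS} D. Kazhdan, B. Kostant, and S. Sternberg, Comm. Pure Appl. Math. \textbf{31}, 481 (1978).
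\bibitem{Rui} S. N. M. Ruijsenaars, Publ. Res. Inst. Math. Sci. \textbf{31}, 247 (1995).
\bibitem{AG} D. H. Armitage and S. J. Gardiner, \emph{Classical Potential Theory} (Springer, London, 2001).
\bibitem{Cardy} J. L. Cardy, \emph{The Ising model in a random boundary field}, J. Phys. A \textbf{24}, L1315 (1991).
\end{thebibliography}

\end{document}
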